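\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Online Incentive Mechanisms for Crowdsourcing with Asymptotically Optimal Frugality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In mobile crowd sensing, a crowdsourcer often has to buy $L$ tasks from users who come and go, and whose costs and available times are private.
A mechanism has \emph{frugality ratio} $\alpha$ if it pays no more than the true cost of the cheapest $\alpha L$ tasks.
Zhao, Ma and Liu gave online mechanisms with ratio $2$ in expectation for i.i.d.\ users, and ratio $8$ with constant probability in large secretary markets.
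We determine the best ratio in large markets.
Suppose that arrival times are independent and uniform, departure times are arbitrary, each user can complete at most a known number $\tau$ of tasks, and at least $\alpha L$ tasks are on offer.
We design a deterministic, \emph{cost-} and \emph{time-truthful} mechanism, \emph{Desc-OMG}, which with probability at least $1-\delta$ buys exactly $L$ tasks at ratio $\alpha=e/(e-1)+O(\sqrt{x}+x)$, where $x=\tau\ln(8/\delta)/L$.
The bound holds for every market size.
No universally truthful, individually rational mechanism improves the leading constant $e/(e-1)\approx1.582$.
For homogeneous users ($\tau=1$) and $\delta$ below an absolute constant, the error term is also optimal up to a constant factor.
If the payment may be $\gamma\ge1$ times the benchmark, the optimal large-market ratio is $1/(\gamma(1-e^{-1/\gamma}))$.
\end{abstract}

\section{Introduction}
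Mobile crowd sensing (MCS) obtains measurements from the smartphones of people who happen to be near a place of interest.
Sensing is costly to these people, so they have to be paid.
They are also available only for a while, so the crowdsourcer must deal with each of them before it knows who else will come.
A user may exploit this by overstating its cost or by waiting for a better offer.

Zhao, Ma and Liu \cite{ZML} studied how to complete a given number $L$ of tasks cheaply in this setting.
No truthful mechanism can pay within a constant factor of the cost of the cheapest $L$ tasks, so they compare the payment with the cost of the cheapest $\alpha L$ tasks.
Their mechanism \emph{Hetero-OMZ} is for users who leave at once.
Its stated ratio is $\alpha=2$ in expectation under the i.i.d.\ model, and $\alpha=8$ with an unspecified constant probability under the secretary model when users are sufficiently small.
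Their mechanism \emph{Hetero-OMG} is for users who can wait, and its ratio is stated to be a possibly larger constant.
We know of no later improvement of these ratios, and of no lower bound for the online problem.

In this paper we ask how small the ratio can be.
We assume that arrival times are independent and uniform, that no user offers more than a known number $\tau$ of tasks, and that the market contains the $\alpha L$ tasks of the benchmark.
Let $\delta$ be the allowed failure probability and $x=\tau\ln(8/\delta)/L$.
Table~\ref{tab} summarizes the results.
\begin{itemize}
\item The deterministic mechanism \emph{Desc-OMG} is computationally efficient, individually rational, and cost- and time-truthful. It gives consumer sovereignty to all bids up to a suitable floor price. With probability at least $1-\delta$ it completes exactly $L$ tasks with
\[\alpha\le\Big(\sqrt{e/(e-1)}+88\sqrt{x}\Big)^2\]
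(Theorem~\ref{thm:main} and Corollary~\ref{cor:ratio}). There is no assumption on the size of $L/\tau$, and an adversary may choose the departure times.
\item Among universally truthful, individually rational mechanisms, $e/(e-1)$ is the optimal limit as $L/\tau\to\infty$. If the payment may be $\gamma\ge1$ times the benchmark, the optimal limit is $1/(\gamma(1-e^{-1/\gamma}))$, and the same mechanism attains it (Corollary~\ref{cor:opt}).
\item For $\delta$ below an absolute constant, the optimal ratio is $\Theta(1+x)$ for all $L$ and $\tau$. For homogeneous users it is $e/(e-1)+\Theta(\sqrt x+x)$ (Corollary~\ref{cor:opt}).
\end{itemize}
We have not optimized the constant $88$.
Our explicit bound is below $8$ once $x\le3\cdot10^{-4}$ and below $2$ once $x\le3\cdot10^{-6}$, so the numerical gain over \cite{ZML} concerns large markets.

\begin{table*}[!t]
\centering
\caption{Frugality guarantees, with $x=\tau\ln(8/\delta)/L$. The first two rows are as stated in \cite{ZML}.}
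\label{tab}
\begin{tabular}{lllll}
\hline
 & users & frugality ratio & guarantee & market size\\
\hline
Hetero-OMZ & i.i.d., zero interval & $2$ & in expectation & no condition stated\\
Hetero-OMZ & secretary, zero interval & $8$ & constant probability & large\\
Desc-OMG & secretary, general interval & $e/(e-1)+O(\sqrt x+x)$ & probability $1-\delta$ & any\\
Lower bound & $\tau=1$, zero interval & $e/(e-1)+\Omega(\sqrt x+x)$ & probability $1-\delta$, $\delta$ small & any\\
\hline
\end{tabular}
\end{table*}

The main idea is to let the price fall so that the supply available at that price decays exponentially in time.
Each purchase can then be charged to a different benchmark task whose cost is at least the price paid.
A falling price also removes the reason to wait.
It has one drawback: the highest prices must be set first, when the sample is smallest, and an underestimate can never be corrected.
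We show that the lasting damage from an early error is only quadratic in its size, which gives the term $\sqrt x$.
The constant $e/(e-1)$ and the hard cost distribution come from the work of Anari, Goel and Nikzad \cite{AGN} on offline budget feasible mechanisms.

Section~\ref{sec:model} formulates the problem.
Section~\ref{sec:zero} treats users who leave at once, and Section~\ref{sec:general} treats users who can wait.
Section~\ref{sec:lower} gives the lower bounds.
Section~\ref{sec:related} discusses related work, and Section~\ref{sec:concl} concludes.
The longer proofs are in the Appendix.

\section{System Model and Problem Formulation}
\label{sec:model}
\subsection{System Model}
The crowdsourcer needs $L\ge1$ tasks by a deadline, which we scale to $1$.
The number of users is unknown.
User $i$ is present during $[a_i,d_i]\subseteq(0,1]$.
It has a \emph{capacity} of $\tau_i\in\{1,\dots,\tau\}$ tasks and a cost of $c_i\ge0$ per task.
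The bound $\tau$ is known.
Users carry distinct identifiers, which serve only to break ties, including ties in arrival time.

\subsection{User Model}
In the \emph{zero arrival-departure interval model}, $d_i=a_i$ for all $i$.
In the \emph{general interval model}, the departure times are arbitrary and may depend on all costs and arrival times.
Users are \emph{homogeneous} if $\tau=1$.

We work in the \emph{secretary model}.
An adversary fixes an \emph{instance}, consisting of the users with their identifiers, capacities and costs.
The arrival times are then drawn independently and uniformly from $(0,1]$.
This makes precise the premise, used in the analysis of \cite{ZML}, that the users arriving in a fraction of the horizon are a random sample of that fraction of the market.
Guarantees in this model carry over to the \emph{i.i.d.\ model} by conditioning on the instance.

\subsection{Online Auction}
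Capacities are verifiable.
User $i$ reports a bid $b_i\ge0$ and an interval $[\hat a_i,\hat d_i]\subseteq[a_i,d_i]$.
The mechanism learns of the user at time $\hat a_i$.
By time $\hat d_i$ it must fix an integer number $f_i\le\tau_i$ of tasks and a total payment $\pi_i$.
The utility of the user is $\pi_i-c_if_i$.

\subsection{Design Objective}
We consider the five properties proposed in \cite{ZML}.
\begin{itemize}
\item \textbf{Computational efficiency:} every decision takes polynomial time, counting elementary real operations at unit cost.
\item \textbf{Individual rationality:} a truthful user never has negative utility.
\item \textbf{Truthfulness:} whatever the others report, no user gains by misreporting its cost, its interval, or both. For randomized mechanisms, this property and the previous one must hold for every outcome of the coins (\emph{universal} truthfulness).
\item \textbf{Consumer sovereignty:} there is a floor price $\beta\ge0$ such that every user who bids at most $\beta$ receives a task, unless all $L$ tasks are already allocated. The same proviso appears in \cite[Lemma 4]{ZML}.
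\item \textbf{Frugality:} as defined next.
\end{itemize}

Let $C(M)$ be the true total cost of the cheapest $M$ tasks in the instance, where $M$ is a positive integer.
\begin{definition}
Let $\gamma\ge1$ and $0<\delta<1$.
A run \emph{succeeds} if it allocates exactly $L$ tasks and pays at most $\gamma C(M)$ in total.
A mechanism is \emph{$(M,\gamma,\delta)$-frugal} if, with truthful reports, it succeeds with probability at least $1-\delta$ on every instance of total capacity at least $M$.
Its \emph{frugality ratio} is $M/L$.
\end{definition}
The benchmark of \cite{ZML} is the case $\gamma=1$.
The payment bound cannot be required with certainty.
Indeed, suppose that with positive probability a mechanism buys a task of positive cost before some time $s<1$, and add $M$ users of cost zero.
With positive probability they all arrive after $s$, and the mechanism pays more than $C(M)=0$.

The floor price needs a restriction too.
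A truthful mechanism that accepts the first user at every bid up to $\beta$ pays it at least $\beta$, which is too much if all costs are tiny.
We call $\beta$ \emph{admissible} for an instance if the users of cost strictly below $\beta$ have total capacity at most $M-L$.
For $M\ge L$, the value $\beta=0$ is always admissible, and so is any known lower bound on the costs.

Throughout the paper,
\[\rho=\gamma(1-e^{-1/\gamma})\in[1-1/e,1),\qquad \Lambda=\ln(8/\delta)>2 .\]

\section{Online Mechanism under Zero Arrival-departure Interval Model}
\label{sec:zero}
We first see why several different prices are needed.
\begin{example}
Let $\gamma=1$, and let there be $L-1$ unit-capacity users of cost $0$ and many of cost $1$.
An individually rational mechanism that buys $L$ tasks at a common price pays at least $L$.
Since $C(M)=M-L+1$, it needs $M\ge2L-1$.
\end{example}

\subsection{Mechanism Design}
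Suppose for a moment that the list of costs is known, and take $\gamma=1$.
At time $t$, offer the cost of the task of rank $Me^{-t}$.
Tasks are then bought at rate $Me^{-t}$, so about $M(1-e^{-t})$ of them have been bought by time $t$.
This is the number of ranks through which the price has fallen.
Hence about $(1-1/e)M$ tasks are bought in total, for at most about $C(M)$.
The mechanism \emph{Desc-OMZ} imitates this schedule using samples of doubling size.

\subsubsection{Parameters}
Choose an integer $M$ with
\begin{equation}\label{eq:M}
L\le\rho M-55\sqrt{\gamma\tau\Lambda M},
\end{equation}
and put $\eps=\sqrt{\gamma\tau\Lambda/M}$.
Then \eqref{eq:M} reads $L\le(\rho-55\eps)M$, so $\eps<1/55$.
Let $J$ be the integer with $10\eps<2^{-J}\le20\eps$, and let $t_j=2^{j-J}$ for $0\le j\le J$.
For $0\le j<J$ and $0\le t\le1$, define
\begin{align*}
q(t)&=(1-4\eps)Me^{-t/\gamma},\\
w_j&=\min\{j+1,\,J-j\},\\
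\Delta_j&=2\sqrt{\tau\Lambda w_jM/t_j},\\
m_j(t)&=t_j\,(q(t)-\Delta_j)-\tau,\qquad m^*=m_0(t_0)+\tau .
\end{align*}
Here $q(t)$ is the target rank at time $t$.
The number $\Delta_j$ bounds the error in estimating a rank from the users who arrive by time $t_j$.
The weights $w_j$ allow a union bound over the stages with no loss depending on $J$.

Since $w_j\le2^j$, we have
\begin{equation}\label{eq:small}
\frac{\tau\Lambda w_j}{t_jM}\le\frac{\eps^2}{t_0}<\frac1{550}.
\end{equation}
This gives the first two of the following bounds, and $(51/55)/e>1/3$ gives the last two:
\begin{equation}\label{eq:basic}
\Delta_j<\frac M{10},\quad \frac{\tau}{t_j}\le\frac{\Delta_j}2,\quad q(t)>\frac M3,\quad -q'(t)>\frac M{3\gamma}.
\end{equation}
In particular, $m_j(t)>0$ and $m^*>\tau$.

\subsubsection{Thresholds}
The \emph{key} $\kappa_i$ of user $i$ is the pair consisting of its bid and its identifier.
Keys are compared lexicographically, and $\bar\kappa$ denotes the bid in the key $\kappa$.
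For a set $A$ of users and $m\ge0$, let $\theta(A,m)$ be the smallest key $\kappa$ of a member of $A$ such that the members with keys at most $\kappa$ have total capacity greater than $m$.
If there is no such key, $\theta(A,m)=\infty$.
Note that $\theta(A,m)$ is nondecreasing in $m$.

Let $S_j$ be the set of users with $\hat a_i\le t_j$, whether or not they have left.
Call $S_0$ \emph{deficient} if its total capacity is at most $m^*$.
In that case set $P(t)=\bar P(t)=-\infty$ for all $t$.
Otherwise set $P(t)=\theta(S_0,m^*)$ for $t\le t_0$, and
\begin{equation}\label{eq:P}
P(t)=\min_{j:\,t_j<t}\theta\big(S_j,\,m_j(\min\{t,t_{j+1}\})\big)\quad(t>t_0).
\end{equation}
The threshold $P$ is nonincreasing and never equals $\infty$.
For $t>t_0$ it depends only on users who arrive before $t$.

The mechanism keeps the number $R$ of unallocated tasks, initially $L$.
To \emph{serve} user $i$ is to set $f_i=\min\{\tau_i,R\}$ and subtract $f_i$ from $R$.
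Users who are not served get no task and no payment.
Algorithm~\ref{alg:omz} gives the rule.

\begin{algorithm}
\caption{Desc-OMZ, when user $i$ arrives at time $t$}
\label{alg:omz}
\If{$t\le t_0$ {\bf and} $b_i\le\beta$}{serve $i$ at price $\beta$ per task\;}
\If{$t>t_0$ {\bf and} {\rm(}$b_i\le\beta$ {\bf or} $\kappa_i<P(t)${\rm)}}{serve $i$ at price $\max\{\beta,\bar P(t)\}$ per task\;}
\end{algorithm}

\subsection{Mechanism Analysis}
\begin{lemma}\label{lem:easy}
Under the zero arrival-departure interval model, Desc-OMZ is computationally efficient, individually rational and truthful, and it satisfies consumer sovereignty.
\end{lemma}
\begin{proof}
Evaluating $P(t)$ takes $J=O(\log M)$ scans of sorted lists.
Each user is offered a quantity and a price that do not depend on its bid.
The offer is taken if the bid is below the price, and only if the bid is at most the price.
This gives individual rationality and cost-truthfulness, and a user cannot misreport its times in this model.
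Every bid of at most $\beta$ is served on arrival.
\end{proof}

We turn to frugality.
Fix an instance of total capacity at least $M$, and assume truthful reports.
The analysis uses only the following properties of the mechanism.
\begin{itemize}
\item[(P1)] At most $L$ tasks are allocated, and every user with $a_i>t_0$ and $\kappa_i<P(a_i)$ is served.
\item[(P2)] If user $i$ is paid more than $\beta$ for a task, then $\kappa_i<P(a_i)$ and the price of that task is $\bar P(a_i)$.
\end{itemize}

Number the users in increasing order of keys, and let $W_i=\tau_1+\dots+\tau_i$.
User $i$ occupies the ranks $(W_{i-1},W_i]$.
For $0<y\le M$, let $u(y)$ be the user who occupies rank $y$, and let $c(y)=c_{u(y)}$.
Then $C(M)=\int_0^Mc(y)\,dy$.
Let $X_j(y)$ be the length of the part of $(0,y]$ occupied by members of $S_j$.
Finally, put $D_j=\frac52\Delta_j$ and define
\begin{align*}
q^-(t)&=\min_{j:\,t_j<t}\big\{q(\min\{t,t_{j+1}\})-D_j\big\}\quad(t>t_0),\\
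Z&=\sum\nolimits_i\tau_i\ind{a_i>t_0,\ W_i\le q^-(a_i)},\\
N(t)&=\sum\nolimits_i\tau_i\ind{a_i\le t,\ W_i<q(a_i)}.
\end{align*}
We will see that $Z$ counts tasks that qualify for purchase, while $N(t)$ bounds the tasks sold above the floor price by users who arrive by time $t$.

\begin{lemma}\label{lem:good}
With probability at least $1-\delta$, all of the following hold:
\begin{enumerate}
\item[(a)] $|X_j(y)-t_jy|<t_j\Delta_j$ for all $j<J$ and $0\le y\le M$;
\item[(b)] $Z\ge L$;
\item[(c)] $N(t)\le\gamma(M-q(t))$ for all $0\le t\le1$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~A.
For a fixed instance, this event depends only on the arrival times.

\begin{lemma}\label{lem:sandwich}
If (a) holds, then $S_0$ is not deficient and $P(t)\le\kappa_{u(q(t))}$ for all $t$.
Moreover, if $t>t_0$ and $W_i\le q^-(t)$, then $\kappa_i<P(t)$.
\end{lemma}
\begin{proof}
By (a), the members of $S_j$ with keys at most $\kappa_{u(q(t))}$ have total capacity at least
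\[X_j(q(t))>t_j(q(t)-\Delta_j)=m_j(t)+\tau .\]
Take $j=0$ and $t=t_0$.
This shows that $S_0$ is not deficient and that $P(t_0)\le\kappa_{u(q(t_0))}$.
Since $q$ decreases, the upper bound follows for all $t\le t_0$.
For $t\in(t_j,t_{j+1}]$ it follows from the $j$-th term of \eqref{eq:P}.

Now let $W_i\le q^-(t)$.
Take any $j$ with $t_j<t$, and put $s=\min\{t,t_{j+1}\}$.
By (a) and \eqref{eq:basic}, the members of $S_j$ with keys at most $\kappa_i$ have total capacity
\[X_j(W_i)<t_j(W_i+\Delta_j)\le t_j\big(q(s)-\tfrac32\Delta_j\big)\le m_j(s).\]
So every term of \eqref{eq:P} exceeds $\kappa_i$.
\end{proof}

\begin{lemma}\label{lem:frugal}
If (a)--(c) hold and $\beta$ is admissible, then every run with properties (P1) and (P2) succeeds.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sandwich} and (P1), every user counted in $Z$ is served.
Since $Z\ge L$, exactly $L$ tasks are allocated.

For $z\ge0$, let $\Psi(z)$ be the total capacity of the users of cost at most $z$.
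Let $\nu(z)$ be the number of tasks bought at a price greater than $z$.
We claim that
\begin{equation}\label{eq:dom}
\nu(z)\le\gamma\,(M-\Psi(z))^+ .
\end{equation}
If $z<\beta$, admissibility gives $\nu(z)\le L\le M-\Psi(z)$.

Let $z\ge\beta$ and $\nu(z)>0$.
Consider a user $i$ who is paid more than $z$ for some task.
By (P2) and Lemma~\ref{lem:sandwich},
\[\kappa_i<\kappa_{u(q(a_i))}\quad\text{and}\quad z<c(q(a_i)).\]
The first inequality gives $W_i<q(a_i)$, and the second gives $q(a_i)>\Psi(z)$.
Let $t$ be the latest arrival time of such a user.
All these users are counted in $N(t)$, so (c) yields
\[\nu(z)\le N(t)\le\gamma(M-q(t))\le\gamma(M-\Psi(z)).\]
This proves \eqref{eq:dom}.
The total payment is $\int_0^\infty\nu(z)\,dz$, and $C(M)=\int_0^\infty(M-\Psi(z))^+dz$.
Integrating \eqref{eq:dom} completes the proof.
\end{proof}

Lemmas~\ref{lem:easy}--\ref{lem:frugal} establish the following.
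\begin{theorem}\label{thm:omz}
Assume \eqref{eq:M} and the zero arrival-departure interval model.
Desc-OMZ is computationally efficient, individually rational and truthful, and it satisfies consumer sovereignty.
In the secretary model, it succeeds with probability at least $1-\delta$ on every instance of total capacity at least $M$ for which $\beta$ is admissible.
\end{theorem}

\section{Online Mechanism under General Interval Model}
\label{sec:general}
When users can wait, Desc-OMZ is no longer truthful.
\begin{example}
A user with $a_i<t_0<d_i$ and cost slightly above $\beta$ gets nothing by reporting truthfully.
By appearing just after $t_0$, it may sell its tasks at a price well above $\beta$.
\end{example}

\subsection{Mechanism Design}
We cannot leave such users out of the sample, because departures may depend on costs and the rest of the sample would be biased.
Instead, we settle with them at time $t_0$, on terms at least as good as any they could get later.
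Holding an auction among the sampled users is an idea of Hajiaghayi, Kleinberg and Parkes \cite{HKP}.
Two details are needed here.
First, the later thresholds use levels lower by $\tau$, so leaving the sample cannot raise a user's price.
Second, a user who bids at most $\beta$ is served early, and it must not obtain this priority at the higher price.
We therefore pay it the higher price only for the tasks it would have won without the priority, following Myerson's payment rule \cite{Mye}.

Call $i\in S_0$ \emph{waiting} if $\hat d_i\ge t_0$ and $\kappa_i<P(t_0)$.
For a waiting user $i$, let $V_i$ be the total capacity of the other members of $S_0$ who bid at most $\beta$, or who are waiting and precede $i$ in arrival order.
Put
\[g_i=\min\{\tau_i,(L-V_i)^+\},\qquad p_0=\max\{\beta,\bar P(t_0)\}.\]
The mechanism \emph{Desc-OMG} handles arrivals by Algorithm~\ref{alg:omz}.
In addition, it runs Algorithm~\ref{alg:omg} once, after any arrivals at time $t_0$.

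\begin{algorithm}
\caption{Desc-OMG, settlement at time $t_0$}
\label{alg:omg}
\ForEach{waiting user $i$, in order of arrival}{
\eIf{$b_i>\beta$}{serve $i$ at price $p_0$ per task\;}{raise the price of $g_i$ of the tasks of $i$ to $p_0$\;}}
\end{algorithm}

A waiting user with $b_i>\beta$ receives exactly $g_i$ tasks.
A waiting user with $b_i\le\beta$ already holds at least $g_i$ tasks, because everyone served before it is counted in $V_i$.
All decisions about a user are made while it is present.

\subsection{Mechanism Analysis}
\begin{lemma}\label{lem:truth}
Desc-OMG is individually rational and cost- and time-truthful, for every $\beta\ge0$.
\end{lemma}
The proof is in Appendix~B.

The settlement takes polynomial time and does not affect consumer sovereignty.
It preserves (P1).
It also preserves (P2), because $P(a_i)=P(t_0)$ for $a_i\le t_0$.
So Lemma~\ref{lem:frugal} applies whatever the departure times are, and we obtain the main theorem.

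\begin{theorem}\label{thm:main}
Let $L,\tau\ge1$, $\gamma\ge1$ and $0<\delta<1$, and let $M$ satisfy \eqref{eq:M}.
Under the general interval model, the deterministic mechanism Desc-OMG is computationally efficient, individually rational, and cost- and time-truthful, and it satisfies consumer sovereignty with floor price $\beta$.

In the secretary model, fix an instance of total capacity at least $M$ for which $\beta$ is admissible.
With probability at least $1-\delta$, simultaneously for all departure times, Desc-OMG allocates exactly $L$ tasks and pays at most $\gamma C(M)$.
In particular, with $\beta=0$ it is $(M,\gamma,\delta)$-frugal.
\end{theorem}

\begin{corollary}\label{cor:ratio}
Let $x=\tau\Lambda/L$.
Theorem~\ref{thm:main} holds with a frugality ratio
\[M/L\le\big(\rho^{-1/2}+88\sqrt{\gamma x}\big)^2 .\]
For $\gamma=1$ this is $e/(e-1)+O(\sqrt x+x)$.
\end{corollary}
\begin{proof}
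Condition \eqref{eq:M} holds if $\sqrt M\ge\sqrt{L/\rho}+(55/\rho)\sqrt{\gamma\tau\Lambda}$.
We have $55/\rho<87.1$.
Rounding $M$ up adds at most $1/L\le x$ to the ratio, which is absorbed by replacing $87.1$ with $88$.
\end{proof}

The theorem also covers $T$ discrete time steps, as used in \cite{ZML}, when the arrival steps are independent and uniform.
The mechanism draws independent uniform $U_i\in(0,1]$ and treats a report $[\hat a_i,\hat d_i]$ as $[(\hat a_i-1+U_i)/T,\ \hat d_i/T]$.
In step $t$ it simulates Desc-OMG on $((t-1)/T,t/T]$.
The simulated arrival times are independent and uniform.
Shrinking a report shrinks the simulated interval, so this randomized mechanism is universally truthful.

\section{Performance Limits}
\label{sec:lower}
In this section a mechanism may be randomized, and it is assumed to be individually rational and universally cost-truthful.
Time is continuous and all users have zero interval.
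The bounds hold even if the number of users is known.

Call a mechanism \emph{single-offer} if it treats each zero-interval user as follows.
It fixes a quantity and a price $p_i\ge0$ without looking at the bid.
The user then receives either nothing, or that quantity at price $p_i$ per task, and the latter happens only if $b_i\le p_i$.
Hetero-OMZ and our two mechanisms are single-offer.

On users of unit capacity, every mechanism has this form, apart from non-negative payments to losers, which we may ignore.
To see this, fix the coins and the other reports.
By truthfulness all winning bids receive the same payment $p_i$, and by individual rationality they are at most $p_i$.
If no bid wins, take $p_i=0$.

Let $\lambda=1-e^{-1/\gamma}$, so that $\rho=\gamma\lambda$.
We draw costs from the distribution function
\[F(z)=\frac{e^{-1/\gamma}}{1-z},\qquad 0\le z\le\lambda ,\]
which has an atom at $0$.
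For $\gamma=1$ this is the hard distribution of \cite{AGN}.

\begin{lemma}\label{lem:Y}
Let $n=\lceil M/k\rceil$ users have capacity $k$ and independent costs drawn from $F$.
Suppose that $k=1$ or that the mechanism is single-offer.
List the users in arrival order, and put $p_i'=\min\{p_i,\lambda\}$ and
\[Y_i=(1-p_i')\ind{c_i\le p_i'}+\gamma c_i .\]
Given the coins, the arrival times and the earlier costs, $Y_i$ has mean $\rho$.
Also $0\le Y_i\le2$, and $Y_i\le1$ if $\gamma=1$.
Every successful run has $k\sum_iY_i\ge L$.
\end{lemma}
\begin{proof}
The price $p_i$ is determined by the conditioning.
We have $(1-p_i')F(p_i')=e^{-1/\gamma}$ and
\[\E c_i=\int_0^\lambda(1-F(z))\,dz=\lambda-e^{-1/\gamma}/\gamma .\]
So the conditional mean is $\gamma\lambda=\rho$.
The bounds on $Y_i$ follow from $0\le c_i\le\lambda$ and $\gamma\lambda<1$, and for $\gamma=1$ from $1-p_i'+c_i\le1$ when $c_i\le p_i'$.

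In a successful run, $\sum_if_i=L$ and $\sum_ip_if_i\le\gamma C(M)\le\gamma k\sum_ic_i$.
Hence $L\le\sum_i[(1-p_i)f_i+\gamma kc_i]$.
Finally, $(1-p_i)f_i\le k(1-p_i')\ind{c_i\le p_i'}$, whether $p_i\le\lambda$ or $p_i>\lambda$.
\end{proof}

\begin{theorem}\label{thm:first}
If $L>\rho M$, then every mechanism has a homogeneous instance with $M$ users on which it succeeds with probability at most $\exp(-(L-\rho M)^2/(2M))$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:Y} with $k=1$, and the Azuma--Hoeffding inequality (T3 in the Appendix).
This bounds the success probability on the random instance, and hence on some fixed instance.
\end{proof}

The next lemma shows that a smaller failure probability requires a larger benchmark.
\begin{lemma}\label{lem:linear}
If a mechanism is $(M,1,\delta)$-frugal and $1\le k\le\tau$, then $\ln(1/\delta)\le3\lceil M/k\rceil$.
\end{lemma}
\begin{proof}
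Let $n=\lceil M/k\rceil$.
Take two instances with the same $2n$ users, all of capacity $k$.
In both, a fixed half of the users have cost $1$.
The others have cost $0$ in the first instance and cost $M+1$ in the second.
With probability $\binom{2n}{n}^{-1}\ge4^{-n}$, the users of cost $1$ all arrive first.
Given this event, the probability $r$ that one of them gets a task is the same in both instances.

In the first instance $C(M)=0$, so giving one of them a task is a failure.
In the second $C(M)=M$, so giving none of them a task is a failure.
Thus $\delta\ge4^{-n}\max\{r,1-r\}\ge4^{-n}/2$.
\end{proof}

\begin{theorem}\label{thm:second}
There are absolute constants $\eta,\delta_0>0$ such that, for $\delta\le\delta_0$, every $(M,1,\delta)$-frugal mechanism satisfies $M\ge\tau\ln(1/\delta)/6$ and
\begin{equation}\label{eq:second}
L\le(1-1/e)M-\eta\sqrt{kM\ln(1/\delta)}
\end{equation}
with $k=1$.
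If the mechanism is single-offer, \eqref{eq:second} also holds with $k=\tau$.
\end{theorem}
The proof is in Appendix~C.

\begin{corollary}\label{cor:opt}
Let $\alpha^*$ be the least ratio $M/L$ of an individually rational, universally truthful, $(M,\gamma,\delta)$-frugal mechanism, under either interval model.
Let $x=\tau\Lambda/L$.
\begin{enumerate}
\item For fixed $\gamma\ge1$ and $0<\delta<1$, we have $\alpha^*\to1/(\gamma(1-e^{-1/\gamma}))$ as $L/\tau\to\infty$.
\item For $\gamma=1$, $\delta\le\delta_0$ and all $L,\tau$, we have $\alpha^*=\Theta(1+x)$.
\item For $\gamma=1$, $\delta\le\delta_0$, $\tau=1$ and all $L$,
\[\alpha^*=\frac e{e-1}+\Theta(\sqrt x+x).\]
The same formula gives the optimum among single-offer mechanisms for every $\tau$.
\end{enumerate}
The constants in parts 2 and 3 are absolute.
\end{corollary}
\begin{proof}
The upper bounds are Corollary~\ref{cor:ratio}.
If $M<L/\rho$, Theorem~\ref{thm:first} gives $L-\rho M\le\sqrt{2M\ln(1/(1-\delta))}=O(\sqrt L)$, which proves part 1.
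For $\delta\le\delta_0$ we have $\Lambda=\Theta(\ln(1/\delta))$, and Theorem~\ref{thm:second} gives $M\ge\max\{L,\tau\ln(1/\delta)/6\}$.
This proves part 2.
Substituting this bound under the square root in \eqref{eq:second}, with $k=\tau$, proves part 3.
\end{proof}

For large $\gamma$, the limit in part 1 is $1+1/(2\gamma)+O(\gamma^{-2})$.
So in a large market, a benchmark with a small fraction $\sigma$ of extra tasks forces an overpayment factor of about $1/(2\sigma)$, and this factor is attainable.

\section{Related Work}
\label{sec:related}
\subsection{Mechanism Design for Crowdsourcing}
The closest work is that of Zhao, Ma and Liu \cite{ZML}, whose problem and design objectives we adopt.
Singer and Mittal \cite{SM} had considered online payment minimization earlier, without incentives about time.
Xu et al.\ \cite{Xu} gave a constant frugal mechanism for a different problem, the coverage of a time window.

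More is known about maximizing value under a given budget.
Anari, Goel and Nikzad \cite{AGN} proved that $1-1/e$ is the optimal ratio for additive values in large offline markets.
Their mechanism uses a logarithmic allocation curve scaled to the budget.
Our leading constant is the counterpart of theirs, and Theorem~\ref{thm:first} adapts their lower bound.
Rubinstein and Zhao \cite{RZ} gave an offline mechanism that randomizes between two prices and is asymptotically optimal on each instance among uniform mechanisms.
Balkanski and Hartline \cite{BH} studied posted prices when the cost distributions are known.
Constant-competitive online budget feasible mechanisms appear in \cite{AKS,CFT}.
In all of these works the budget is given and users do not choose their arrival times.
In our problem the spending limit $C(M)$ is itself unknown, and the number of tasks is a hard target.

\subsection{Online Auctions and Generalized Secretary Problems}
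Learning thresholds from samples of doubling size goes back to Kleinberg's algorithm for the $k$-choice secretary problem \cite{Kle}, and is also used in \cite{SM,ZML}.
Hajiaghayi, Kleinberg and Parkes \cite{HKP} obtained time-truthfulness by running an auction on the sample.
Eden, Feldman and Vardi \cite{EFV} extended that approach to bidders with budgets who want many units, with constant-factor guarantees in large markets.
Our truthfulness proof follows the monotonicity principle of Hajiaghayi et al.\ \cite{HKMP}.
Prices that fall with a uniform arrival time yield the ratio $1-1/e$ in prophet secretary problems with known distributions \cite{EHKS}.
A log-uniform price on a range of ratio $e$ appears in the robust pricing of Bergemann and Schlag \cite{BS}.
Our schedule is log-uniform in rank rather than in price.

\section{Conclusions and Future Work}
\label{sec:concl}
Under independent uniform arrivals, the optimal large-market frugality ratio is $e/(e-1)$.
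It is attained by a deterministic mechanism that is truthful in both cost and time, against arbitrary departures.
For small $\delta$, the convergence rate is optimal for homogeneous users, and for heterogeneous users among single-offer mechanisms.

One gap remains.
For heterogeneous users and unrestricted mechanisms, our lower bound on the second-order term has $\sqrt{\Lambda/L}$ where the upper bound has $\sqrt{\tau\Lambda/L}$.
Offering a user different prices for its different tasks might give a faster rate.
It would also be useful to find the best constant in the error term.

\section*{Appendix}
\setcounter{subsection}{0}
We use three standard inequalities, each for $z>0$.
\begin{itemize}
\item[T1] \cite{Fre} If the $\xi_i$ are independent and centered, with $|\xi_i|\le\tau$ and total variance at most $V$, then
\[\Pr\Big[\max_k\Big|\sum_{i\le k}\xi_i\Big|\ge z\Big]\le2\exp\Big(-\frac{z^2}{2V+2\tau z/3}\Big).\]
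\item[T2] \cite{McD} Let $G$ be a function of independent variables that changes by at most $r_i$ when the $i$-th variable changes. Then each of the events $G\ge\E G+z$ and $G\le\E G-z$ has probability at most $\exp(-2z^2/\sum_ir_i^2)$.
\item[T3] \cite{McD} If $Y_1,\dots,Y_n\in[0,r]$ each have conditional mean at most $\mu$ given the past, then $\Pr[\sum_iY_i\ge n\mu+z]\le\exp(-2z^2/(nr^2))$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:good}}
\emph{Part (a).}
Fix $j$, and let $\ell_i$ be the length of $(W_{i-1},W_i]\cap(0,M]$.
The function $X_j(y)-t_jy$ is piecewise linear on $[0,M]$.
Its values at the breakpoints and endpoints are the partial sums of the variables $\xi_i=\ell_i(\ind{a_i\le t_j}-t_j)$.
These are independent, centered and bounded by $\tau$.
Their total variance is at most $t_j\sum_i\ell_i^2\le V$, where $V=\tau t_jM$.

Put $z=t_j\Delta_j=2\sqrt{Vw_j\Lambda}$.
By \eqref{eq:small} we have $\tau z\le2V$, so $2V+2\tau z/3\le4V$.
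By T1, (a) fails for this $j$ with probability at most $2e^{-w_j\Lambda}$.
Each positive integer occurs at most twice among the $w_j$, and $e^{-\Lambda}<1/8$.
So (a) fails with probability at most $4\sum_{r\ge1}e^{-r\Lambda}\le5e^{-\Lambda}$.

\emph{Part (b).}
For $y\le M$, the users with $W_i\le y$ have total capacity at least $y-\tau$.
Therefore
\begin{equation}\label{eq:EZ}
\E Z\ge\int_{t_0}^1q(t)\,dt-\int_{t_0}^1(q(t)-q^-(t))\,dt-\tau .
\end{equation}
The first integral is at least $\rho(1-4\eps)M-t_0M\ge(\rho-4\eps-t_0)M$.

By \eqref{eq:basic}, $q$ falls at rate at least $M/(3\gamma)$.
Bounding a maximum by a sum of positive parts gives
\[q(t)-q^-(t)\le\sum_{j:\,t_j<t}\Big(D_j-\frac{M(t-t_{j+1})^+}{3\gamma}\Big)^+ .\]
The $j$-th term equals $D_j$ on $(t_j,t_{j+1}]$, an interval of length $t_j$, and then falls linearly to zero.
So the second integral in \eqref{eq:EZ} is at most
\[\sum_{j<J}\Big(t_jD_j+\frac{3\gamma D_j^2}{2M}\Big),\quad\text{where }D_j=5\eps M\sqrt{\frac{w_j}{\gamma t_j}} .\]
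Using $w_j\le J-j$ and $\gamma\ge1$,
\[\sum_jt_jD_j\le5\eps M\sum_{r\ge1}\sqrt{r2^{-r}}\le22.5\,\eps M .\]
The last step is the Cauchy--Schwarz inequality, since $(\sum_{r\ge1}r2^{-r/2})(\sum_{r\ge1}2^{-r/2})<20$.
Using $w_j\le j+1$,
\[\sum_j\frac{3\gamma D_j^2}{2M}\le\frac{75\eps^2M}{2t_0}\sum_{j\ge0}\frac{j+1}{2^j}=\frac{150\eps^2M}{t_0}.\]
By convexity, $t_0+150\eps^2/t_0\le27.5\eps$ for $t_0\in(10\eps,20\eps]$.
Also $\tau\le\eps^2M<0.02\eps M$.
Substituting in \eqref{eq:EZ}, we get $\E Z\ge(\rho-54.02\eps)M$.

Only users with $W_i\le M$ can contribute to $Z$, and for them $\sum_i\tau_i^2\le\tau M$.
Apply T2 with $z=0.9\eps M$, noting that $2z^2/(\tau M)\ge\Lambda$.
Except with probability $e^{-\Lambda}$, we have $Z\ge(\rho-55\eps)M\ge L$.

\emph{Part (c).}
For each $t$,
\begin{align*}
\E N(t)&=\int_0^t\sum\nolimits_i\tau_i\ind{W_i<q(s)}\,ds\\
&\le\int_0^tq(s)\,ds=\gamma(q(0)-q(t)).
\end{align*}
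Let $G=\sup_t(N(t)-\E N(t))$.
Again only users with $W_i\le M$ contribute.
Compare $N$ with an independent copy, and multiply the difference for each user by an independent uniform sign $\sigma_i$.
This standard symmetrization gives
\[\E G\le2\,\E\sup_t\Big|\sum\nolimits_i\sigma_i\tau_i\ind{a_i\le t,\ W_i<q(a_i)}\Big| .\]
Given the arrival times, the inner sums are partial sums of independent centered variables of total variance at most $\tau M$.
Doob's $L^2$ inequality bounds their expected maximum modulus by $2\sqrt{\tau M}$.
So $\E G\le4\sqrt{\tau M}$.

Changing $a_i$ changes $G$ by at most $\tau_i$.
By T2 and $\Lambda>2$, except with probability $e^{-\Lambda}$,
\[G\le4\sqrt{\tau M}+\sqrt{\tau M\Lambda/2}\le4\sqrt{\tau M\Lambda}\le4\gamma\eps M .\]
Since $4\gamma\eps M=\gamma(M-q(0))$, part (c) follows.

The three failure probabilities sum to at most $7e^{-\Lambda}<\delta$. \qed

\subsection{Proof of Lemma \ref{lem:truth}}
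Fix a user $i$ and the reports of all others.
Call a bid \emph{low} if it is at most $\beta$.
We prove three propositions.

\emph{Proposition (a): for each reported interval, there are integers $0\le g\le h\le\tau_i$ and a threshold $\vartheta$, all independent of $b_i$, such that with $p=\max\{\beta,\bar\vartheta\}$:}
\begin{itemize}
\item \emph{a low bid receives $h$ tasks and payment $\beta(h-g)+pg$;}
\item \emph{any other bid with $\kappa_i<\vartheta$ receives $g$ tasks and payment $pg$;}
\item \emph{all remaining bids receive nothing.}
\end{itemize}
Let $B$ be the set of other users who arrive by time $t_0$.
Whether $S_0$ is deficient does not depend on any bid.
There are three cases.

\textbf{Case 1)} $\hat a_i\le t_0$, and either $\hat d_i<t_0$ or $B\cup\{i\}$ is deficient.
Take $g=0$, $\vartheta=-\infty$ and $h=\min\{\tau_i,(L-H)^+\}$, where $H$ is the total capacity of the low bidders who precede $i$.

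\textbf{Case 2)} $\hat a_i\le t_0\le\hat d_i$, and $B\cup\{i\}$ is not deficient.
Take $h$ as in Case 1, and take $\vartheta=\theta(B,m^*-\tau_i)$, which is finite.
The members of $B$ with keys below $\vartheta$ have total capacity at most $m^*-\tau_i$, and those with keys at most $\vartheta$ have more.
Consequently,
\[\kappa_i<\vartheta\ \Rightarrow\ P(t_0)=\vartheta,\qquad \kappa_i>\vartheta\ \Rightarrow\ P(t_0)\le\kappa_i .\]
So $i$ is waiting exactly when $\kappa_i<\vartheta$.
In that event $p_0=p$ and $V_i=V$, where $V$ is the total capacity of the members of $B$ who
\begin{itemize}
\item bid low, or
\item precede $i$, are present at $t_0$, and have keys below $\vartheta$.
\end{itemize}
The number $V$ does not depend on $b_i$.
Take $g=\min\{\tau_i,(L-V)^+\}$, which is at most $h$ because $V\ge H$.
It remains to check a low bid that is not waiting.
Such a bid has $\bar\vartheta\le b_i\le\beta$, so $p=\beta$ and the stated payment $\beta h$ is correct.

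\textbf{Case 3)} $\hat a_i>t_0$.
Take $\vartheta=P(\hat a_i)$ and $g=h=\min\{\tau_i,R\}$, where $R$ is the number of tasks left when $i$ is processed.
These values are determined by the run without $i$.

\emph{Proposition (b): for each reported interval, the bid $c_i$ is optimal and gives utility}
\begin{equation}\label{eq:U}
U=h\,(\beta-c_i)^++g\,(p-\max\{\beta,c_i\})^+ .
\end{equation}
The three outcomes in (a) have utilities
\[u_1=(\beta-c_i)(h-g)+u_2,\quad u_2=(p-c_i)g,\quad u_3=0 .\]
If $c_i\le\beta$, then $u_1\ge u_2\ge0$, and the true bid obtains $u_1$.
If $c_i>\beta$, then $u_1\le u_2$.
In this case, if the true key is below $\vartheta$, then $c_i\le p$ and the true bid obtains $u_2\ge0$.
Otherwise $c_i\ge p$, and it obtains $0\ge u_2$.
Each of these values agrees with \eqref{eq:U}.

\emph{Proposition (c): shrinking the reported interval does not increase $U$.}
We check every possible transition between the cases.
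\begin{itemize}
\item \emph{From Case 1 or 2 to Case 1.} The number $H$ does not decrease, so $h$ does not increase. The second term of \eqref{eq:U} is zero afterwards.
\item \emph{From Case 2 to Case 2.} The threshold $\vartheta$ is unchanged, and $H$ and $V$ do not decrease.
\item \emph{From Case 3 to Case 3.} In the run without $i$, both $R$ and $P$ are nonincreasing in time.
\item \emph{From Case 1 to Case 3.} Here the original interval contains $t_0$, so $B\cup\{i\}$ is deficient. Then $B$ is deficient too, and afterwards $p=\beta$. All low bidders in $B$ are served before $i$, so $h$ does not increase.
\item \emph{From Case 2 to Case 3.} Again $h$ does not increase. If $B$ is deficient, then afterwards $p=\beta$ and the second term of \eqref{eq:U} vanishes. Otherwise the settlement uses the threshold $\theta(B,m^*)\ge\vartheta$, where $\vartheta$ is the original threshold. Every user counted in $V$ is then served before $i$, so $g$ does not increase. Moreover, the term $j=0$ of \eqref{eq:P} shows that the new threshold is at most
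\[\theta(B,m^*-\tau)\le\theta(B,m^*-\tau_i)=\vartheta ,\]
so $p$ does not increase.
\end{itemize}
Shrinking an interval cannot lead from Case 1 to Case 2, or out of Case 3.

By (b), any report gives at most the value of $U$ for its interval.
By (c), this is at most the value of $U$ for $[a_i,d_i]$, which the truthful report attains.
That value is non-negative. \qed

\subsection{Proof of Theorem \ref{thm:second}}
Here $\gamma=1$ and $\rho=\lambda=1-1/e$.
Write $\Lambda_0=\ln(1/\delta)$, and take $\delta_0\le e^{-6}$.
For $k\in\{1,\tau\}$, let $n=\lceil M/k\rceil$.
Lemma~\ref{lem:linear} gives $n\ge\Lambda_0/3\ge2$.
Hence $M>(n-1)k\ge nk/2\ge k\Lambda_0/6$.
With $k=\tau$ this is the first assertion.
It also shows that $M\ge k$.

Now let $k=1$, or let $k=\tau$ and the mechanism be single-offer.
Use the random instance and the variables $Y_i\in[0,1]$ of Lemma~\ref{lem:Y}.

We first bound their conditional variances from below.
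The density of $F$ on $(0,\lambda)$ is at least $1/e$.
One of the intervals $(0,p_i')$ and $(p_i',\lambda)$ has length at least $\lambda/2$, and on it $Y_i$ equals $c_i$ plus a constant.
So, whatever price is offered, the conditional variance of $Y_i$ is at least
\[v=\frac1e\cdot\frac{(\lambda/2)^3}{12}.\]

Put $\zeta=\sqrt{\Lambda_0/(3n)}\le1$ and
\[\Phi=\prod_{i=1}^n\big(1-\zeta(Y_i-\lambda)\big).\]
Each factor is positive.
Given the past, it has mean $1$ and second moment at most $1+\zeta^2$.
Thus $\Phi$ is the density of a probability measure $\mathbb Q$, and
\[\E\Phi^2\le(1+\zeta^2)^n\le e^{\Lambda_0/3}.\]
Under $\mathbb Q$, the conditional mean of $Y_i$ is $\lambda$ minus $\zeta$ times its original conditional variance.
It is therefore at most $\lambda-\zeta v$.

Let $\mathcal B$ be the event $\sum_iY_i<\lambda n-\zeta vn/2$.
By T3,
\[\mathbb Q(\mathcal B)\ge1-e^{-\zeta^2v^2n/2}=1-e^{-v^2\Lambda_0/6}\ge\tfrac12\]
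when $\delta_0$ is small enough.
By the Cauchy--Schwarz inequality,
\[\Pr[\mathcal B]\ge\frac{\mathbb Q(\mathcal B)^2}{\E\Phi^2}\ge\tfrac14e^{-\Lambda_0/3}>e^{-\Lambda_0}=\delta .\]
The mechanism fails with probability at most $\delta$, so some run in $\mathcal B$ succeeds.
For that run, Lemma~\ref{lem:Y} gives
\[L\le k\sum\nolimits_iY_i<\lambda kn-\frac{v}{2\sqrt3}\,k\sqrt{n\Lambda_0}.\]
We have $kn\le M+k\le M+\sqrt{kM}$ and $k\sqrt n\ge\sqrt{kM}$.
Therefore
\[L\le\lambda M-\Big(\frac{v\sqrt{\Lambda_0}}{2\sqrt3}-1\Big)\sqrt{kM}.\]
For a sufficiently small absolute constant $\delta_0$, the bracket is at least $v\sqrt{\Lambda_0}/4$.
This proves \eqref{eq:second} with $\eta=v/4$. \qed

\end{document}
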